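# Near-Optimal Low-Rank Kernel Regression from Sparse Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel ridge regression on $n$ examples involves $n^2$ kernel values, but when the kernel matrix has rank $r$ most of them need not be computed. Hakim Javadi and Deshpande gave a bound of $O(nr/\varepsilon^2)$ kernel evaluations and operations for reaching an optimization gap $\varepsilon$. Under the same assumptions, we reduce both counts to $O(n)+\tilde O(r^2/\varepsilon)$. We also prove a lower bound for all adaptive algorithms. Together these determine the optimal number of kernel evaluations, up to logarithmic factors, as a function of the sample size, the rank, the accuracy, the norm bounds and any regularization parameter not exceeding the bound on the kernel matrix. The main new step is an estimator of kernel matrix–vector products that locates their large entries with a cascade of sparse filters.

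## 1 Introduction

Kernel methods fit nonlinear predictors by linear algebra on the positive semidefinite matrix $K_{ij}=k(x_i,x_j)$ of the training examples. For responses $y\in\mathbb R^n$ and a parameter $\lambda\ge0$, kernel ridge regression is the problem

$$\mathrm{Opt}=\min_{u\in\mathbb R^n}f(u),\qquad f(u)=\|y-Ku\|^2+\lambda\langle u,Ku\rangle. \tag{1}$$

We study it under the assumptions of Hakim Javadi and Deshpande [HD14]. Call $(K,y)$ *admissible* if

$$\operatorname{rank}K\le r,\qquad \|K\|\le M,\qquad \|y\|\le R,\qquad \|u^*\|\le R\ \text{ for some minimizer }u^*.$$

Here $1\le r\le n$, and norms are Euclidean or spectral. For fixed $M,R,\lambda$, the bound of [HD14] for an expected gap $\varepsilon$ is $O(nr/\varepsilon^2)$ evaluations and operations.

Other methods improve on this in different ways. Pivoted Cholesky factorization solves (1) exactly from $n(r+1)$ entries in $O(nr^2)$ operations [FS01]. Nyström methods [Bac13, MM17] and their preconditioned versions [RCR17, RCCR18] replace $r$ by an effective dimension, but still read whole columns of $K$. Fernandez, Woodruff and Yasuda [FWY19] showed that a cost of $n$ times the effective dimension is necessary for approximating the coefficient vector. They asked for the complexity of approximating the objective, noting that the additive-error lower bounds of [CMS15] were not known to be tight.

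To avoid whole columns, one can sample examples with probabilities proportional to $K_{ii}/\operatorname{tr}K+y_i^2/\|y\|^2$ and solve the sampled problem. The excess risk bound for constrained least squares [VZ20, Eq. (3)] then calls for $O(r(1+rM)R^2/\varepsilon)$ examples, at $O(r)$ evaluations each. For fixed $M,R$ this gives $O(n+r^3/\varepsilon)$ evaluations, the best bound of the form $n+\mathrm{poly}(r)/\varepsilon$ that we can extract from the literature. Shamir's sample lower bound [Sha15] leaves room to save a factor $r$. However, Vaškevičius and Zhivotovskiy [VZ20] proved that least squares does not attain that lower bound in general, because large residuals can fall on examples of high leverage.

We save this factor by screening many examples cheaply and evaluating few of them exactly. The algorithm uses $O(n)+\tilde O(r^2/\varepsilon)$ evaluations *and operations*, without fast matrix multiplication. Up to logarithmic factors, no algorithm uses fewer evaluations than the better of this one and pivoted Cholesky.

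## 2 Algorithm and main result

An algorithm receives $y$ and the parameters, and may evaluate entries of $K$ adaptively. Operations are counted in exact real arithmetic. Put

$$\Gamma=r^2\Big(1+\frac{M}{1+\lambda}\Big)\frac{R^2}{\varepsilon},$$

and let $\tilde O(\cdot)$ hide a fixed power of $\log(2n\Gamma)$.

We first normalize. If $\lambda>1$, replace $(K,M,\lambda,u)$ by $(K/\lambda,M/\lambda,1,\lambda u)$. This preserves $f$. It also preserves admissibility in both directions, since for $\lambda\ge1$ the minimizer $(K+\lambda I)^{-1}y$ has norm at most $\|y\|$. For the algorithm we also increase $M$ to $1$ if it is smaller. These changes alter $\Gamma$ by a constant factor. Set

$$\mu=\frac{\varepsilon}{16R^2},\qquad \kappa=\frac M\mu,\qquad\text{so that } r^2\kappa=\Theta(\Gamma).$$

The algorithm reads the diagonal and returns $0$ if $\operatorname{tr}K<\mu$. Otherwise it builds a *dictionary* $S\in\mathbb R^{n\times m}$, whose $m=\tilde O(r)$ columns are multiples of standard basis vectors. With $G=S^{\mathsf T}KS$, it approximately minimizes

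$$J(v)=f(Sv)+2\mu\langle v,Gv\rangle+\mu(\lambda+\mu)\|v\|^2$$

by running $\lceil\log_2(1/\mu)\rceil$ steps of the following iteration from $v_0=0$:

$$v_{t+1}=v_t-Q\Big(S^{\mathsf T}K(\hat z_t-\hat y_t)+(\lambda+2\mu)Gv_t+\mu(\lambda+\mu)v_t\Big). \tag{2}$$

Here $\hat z_t$ and $\hat y_t$ are fresh sparse estimates of $KSv_t$ and $y$. The matrix $Q$ is a polynomial in $G$ that approximates the inverse of

$$P=(G+\mu I)(G+(\lambda+\mu)I).$$

For the last iterate $v$, the output is $\hat u=Sv$ if $(\lambda+2\mu)\langle v,Gv\rangle\le\|y\|^2$, and $\hat u=0$ otherwise.

**Theorem 1.** *Let $\lambda\ge0$ and $0<\varepsilon\le R^2$. On every admissible instance, the algorithm returns a vector $\hat u$ with $\tilde O(r)$ nonzero entries such that*

$$\mathbb E\{f(\hat u)\}-\mathrm{Opt}\le\varepsilon.$$

*It uses $n+\tilde O(\Gamma)$ kernel evaluations and $O(n)+\tilde O(\Gamma)$ operations. The same holds if the rank assumption is weakened to $\operatorname{tr}\big(K(K+\mu_0I)^{-1}\big)\le r$, where $\mu_0=\max(1,\lambda)\,\varepsilon/(16R^2)$.*

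**Theorem 2.** *There is a universal constant $c>0$ with the following property. Let $n\ge2$, $0\le\lambda\le M$ and $0<\varepsilon\le c\min(1,M)^2R^2$. Suppose a randomized adaptive algorithm makes at most $q$ kernel evaluations and achieves $\mathbb E\{f(\hat u)\}-\mathrm{Opt}\le\varepsilon$ on every admissible instance. Then*

$$q\ge c\min\{nr,\ n+\Gamma\}.$$

**Remark 2.1.** Combined with pivoted Cholesky, the theorems show that the optimal number of evaluations is

$$\min\Big\{nr,\ \ n+r^2\Big(1+\frac M{1+\lambda}\Big)\frac{R^2}{\varepsilon}\Big\}$$

up to logarithmic factors, throughout the range of Theorem 2. When $\Gamma\le nr$, our operation count is optimal in the same sense. The restriction on $\varepsilon$ loses only a constant factor: for $\lambda\le M$, the zero vector already has gap at most $2\min(1,M)^2R^2$.

**Remark 2.2.** It was conjectured in [HD14] that a $1/T$ rate is achievable under a condition number assumption. Theorem 1 gives this rate in the total work $T$, up to logarithms and with a different iteration, without any such assumption.

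The central difficulty is to estimate $Ku$ when one exact entry costs about $r$ evaluations. We approximate the current predictor by combinations of $4^\ell$ examples, for $\ell=2,3,\dots$, and use each approximation to find the entries of one magnitude. Larger entries are found by cheaper filters, so more rows can be searched for them.

Several ingredients are borrowed. Sampling by the diagonal is length-squared sampling [FKV04] in feature space; it was recently used in [BEMT26] to sample entries of $K$ itself in proportion to their squares. Our filters are thresholded Kaczmarz iterations [SV09], analyzed like the perceptron [Nov62], and samples are divided among levels in the spirit of multilevel Monte Carlo [Gil08]. The preconditioner is a regularized form of that in [RCR17, RCCR18]. The dictionary uses a merge tree as in [CLV17] and the diagonal estimator of [BKS07]. We build it in $\tilde O(r^2\kappa)$ operations, where the leverage score sampler of [RCCR18] would take $\tilde O(r^3\kappa)$.

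## 3 Examples

Fix $M$, $R$ and $\varepsilon$, and take a kernel of rank $r\le n^{1/2-\eta}$ for a fixed $\eta>0$. Theorem 1 then uses $(1+o(1))n$ evaluations and $O(n)$ operations. Almost all the evaluations are on the diagonal, whereas a method that reads $r$ columns needs order $nr$.

The last sentence of Theorem 1 covers kernels of full rank. Let $K_{ij}=n^{-1}\exp(-\|x_i-x_j\|^2/2)$, with the $x_i$ in the unit ball of $\mathbb R^D$ and $D$ fixed, so that we may take $M=1$. Truncating the series of $\exp\langle x_i,x_j\rangle$ at degree $p$ splits $K$ into two positive semidefinite matrices. One has rank at most $(p+1)^D$, and the other has trace at most $1/(p+1)!$. Hence

$$\operatorname{tr}\big(K(K+\mu_0I)^{-1}\big)\le (p+1)^D+\frac1{\mu_0\,(p+1)!}.$$

With $p=O(\log(2R^2/\varepsilon))$, the cost is $O(n)+\tilde O(R^2/\varepsilon)$ whenever $\|y\|,\|u^*\|\le R$.

## 4 Proof of Theorem 1

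We rely on two standard results.

**Proposition 4.1** (Matrix Bernstein inequality [Tro12]). *Let $Z_j$ be independent, centered, symmetric $D\times D$ matrices with $\|Z_j\|\le a$ and $\|\sum_j\mathbb EZ_j^2\|\le\sigma^2$. Then*

$$\mathbb P\Big\{\Big\|\sum_jZ_j\Big\|\ge\delta\Big\}\le2D\exp\Big(-\frac{\delta^2}{2\sigma^2+2a\delta/3}\Big).$$

**Proposition 4.2** (Chebyshev iteration [Saa03, Ch. 12]). *For $a,B>0$ and $0<\eta<1/2$, there is a polynomial $g$ with $|1-(x+a)g(x)|\le\eta$ on $[0,B]$. The matrix $g(G)$ can be applied to a vector using $O(\sqrt{1+B/a}\,\log(1/\eta))$ multiplications by $G$ and vector operations.*

Write $K=\Phi\Phi^{\mathsf T}$, where $\Phi$ has rows $\varphi_i\in\mathbb R^n$, and put $H=\Phi^{\mathsf T}\Phi$. The algorithm only uses inner products of these rows.

Let $u^*$ be the minimizer of least norm, and let $w^*=\Phi^{\mathsf T}u^*$. Then $u^*$ lies in the range of $K$, and $(K+\lambda I)u^*$ is the projection of $y$ on that range. It follows that $(H+\lambda I)w^*=\Phi^{\mathsf T}y$ and

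$$f(u)-\mathrm{Opt}=\langle w-w^*,(H+\lambda I)(w-w^*)\rangle,\qquad w=\Phi^{\mathsf T}u, \tag{3}$$

$$\|w^*\|^2+\lambda\|u^*\|^2=\langle u^*,y\rangle\le R^2. \tag{4}$$

Let $\Lambda=\operatorname{tr}K$. If $\Lambda<\mu$, then $f(0)-\mathrm{Opt}=\langle Ku^*,y\rangle\le\mu R^2$ and we are done. Assume from now on that $\Lambda\ge\mu$. Define

$$p_i=K_{ii}/\Lambda,\qquad \|x\|_*=\|(H+\mu I)^{-1/2}\Phi^{\mathsf T}x\|\le\|x\|,\qquad \tau_i=\|e_i\|_*^2.$$

After $O(n)$ preprocessing, a draw from $p$ or from $(y_i^2/\|y\|^2)_i$ costs $\tilde O(1)$ operations. The rank assumption enters only through

$$\sum_i\tau_i=\operatorname{tr}\big(K(K+\mu I)^{-1}\big)\le r, \tag{5}$$

which accounts for the last sentence of the theorem. Note that (5) implies $\Lambda\le r(M+\mu)\le2rM$.

The following lemmas are proved in the appendices.

**Lemma 4.3** (Sparse products). *Let $u$ have at most $m$ nonzero entries, where $r\le m=\tilde O(r)$. There are randomized procedures returning $\hat z$ and $\hat y$ with*

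$$\mathbb E\|\hat z-Ku\|_*^2\le\frac{\mu}{25}\langle u,Ku\rangle,\qquad \mathbb E\|\hat y-y\|_*^2\le\frac\mu{25}R^2.$$

*With probability at least $1-\kappa^{-2}$, they use $\tilde O(r^2\kappa)$ evaluations and operations, and both vectors have $\tilde O(r\kappa)$ nonzero entries.*

**Lemma 4.4** (Dictionary). *With $\tilde O(r^2\kappa)$ evaluations and operations, one can construct a dictionary $S$ of size $r\le m=\tilde O(r)$ with the following property. Put $\Psi=S^{\mathsf T}\Phi$ and $\hat H=\Psi^{\mathsf T}\Psi$. With probability at least $1-\kappa^{-2}$,*

$$-\tfrac1{10}(H+\mu I)\preceq\hat H-H\preceq\tfrac1{10}(H+\mu I). \tag{6}$$

**Lemma 4.5.** *If (6) holds, then $\min_vJ(v)\le\mathrm{Opt}+5\mu R^2$.*

*Proof of Theorem 1.* Apply Proposition 4.2 with $B=2M$ and $\eta=1/25$, once for $a=\mu$ and once for $a=\lambda+\mu$. Let $Q$ be the product of the two polynomials evaluated at $G$.

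Suppose first that (6) holds. Then $\|G\|=\|\hat H\|\le2M$, so $0.9P^{-1}\preceq Q\preceq1.1P^{-1}$. Half the Hessian of $J$ is

$$\Sigma=\Psi H\Psi^{\mathsf T}+(\lambda+2\mu)G+\mu(\lambda+\mu)I\ \succeq\ \Psi(H+\mu I)\Psi^{\mathsf T}. \tag{7}$$

Since $P-\Sigma=\Psi(\hat H-H)\Psi^{\mathsf T}$, we have $0.9\Sigma\preceq P\preceq1.1\Sigma$. The spectrum of $\Sigma^{1/2}Q\Sigma^{1/2}$ therefore lies in $[3/4,5/4]$. Also, (7) and $S^{\mathsf T}K=\Psi\Phi^{\mathsf T}$ give $\|\Sigma^{-1/2}S^{\mathsf T}Kx\|\le\|x\|_*$ for every $x$.

Let $v^\circ$ minimize $J$, and put $\Delta_t=J(v_t)-J(v^\circ)=\|\Sigma^{1/2}(v_t-v^\circ)\|^2$. The bracket in (2) equals $\Sigma(v_t-v^\circ)+S^{\mathsf T}K\xi_t$, where $\xi_t=(\hat z_t-KSv_t)-(\hat y_t-y)$. Thus $\sqrt{\Delta_{t+1}}\le\frac14\sqrt{\Delta_t}+\frac54\|\xi_t\|_*$. Squaring and using Lemma 4.3,

$$\mathbb E\{\Delta_{t+1}\mid S,v_t\}\le\tfrac18\Delta_t+\tfrac\mu4\big(\langle v_t,Gv_t\rangle+R^2\big).$$

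By Lemma 4.5, $2\mu\langle v^\circ,Gv^\circ\rangle\le J(v^\circ)-\mathrm{Opt}\le5\mu R^2$. Since $\Sigma\succeq2\mu G$, it follows that $\mu\langle v_t,Gv_t\rangle\le\Delta_t+5\mu R^2$. Hence

$$\mathbb E\{\Delta_{t+1}\mid S,v_t\}\le\tfrac12\Delta_t+\tfrac32\mu R^2.$$

As $\Delta_0\le J(0)\le R^2$, the last iterate has $\mathbb E\{\Delta_t\mid S\}\le4\mu R^2$. Therefore $\mathbb E\{J(v)\mid S\}\le\mathrm{Opt}+9\mu R^2$. Moreover $f(\hat u)\le J(v)$: this is clear if $\hat u=Sv$, and otherwise $f(0)=\|y\|^2<(\lambda+2\mu)\langle v,Gv\rangle\le J(v)$.

If (6) fails, the final test still guarantees

$$f(\hat u)\le2R^2+(2M+\lambda)\langle\hat u,K\hat u\rangle\le4\kappa R^2.$$

This event contributes at most $4R^2/\kappa\le4\mu R^2$ to the expected gap.

To make the cost bound deterministic, stop and return $0$ if a call to Lemma 4.3 exceeds its stated bounds. This has probability at most $1/\kappa\le\mu$, so it adds at most $\mu R^2$. The expected gap is thus at most $14\mu R^2\le\varepsilon$.

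Finally, forming $G$ costs $O(m^2)$. In each iteration, $S^{\mathsf T}K(\hat z_t-\hat y_t)$ costs $m\cdot\tilde O(r\kappa)$, and applying $Q$ costs $O(m^2\sqrt\kappa)$. Including Lemmas 4.3 and 4.4, the total after preprocessing is $\tilde O(r^2\kappa)$. ∎

## 5 Proof of Theorem 2

By the rescaling in Section 2 we may assume $\lambda\le\min(1,M)$. Each estimate below holds for every deterministic algorithm, and so also after averaging over random bits. On inputs outside the admissible class, we cut the algorithm off after $q$ evaluations and take its output to be $0$ if it has none.

**The term $n$.** Let $h=\min(1,M)/2$ and $y=hRe_1$. The matrices $K_0=he_1e_1^{\mathsf T}$ and $K_{i,\pm}=h(e_1\pm e_i)(e_1\pm e_i)^{\mathsf T}$, for $i\ge2$, give admissible instances. By (3), their gaps are at least $h^2(u_1-a_1)^2$ and $h^2(u_1\pm u_i-a_2)^2$ respectively, where $a_j=hR/(jh+\lambda)$. Since $\lambda\le2h$, we have $a_1-a_2\ge R/12$.

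If $q\le(n-1)/4$, the run on $K_0$ leaves at least half of the indices $i\ge2$ untouched. For those $i$, the output on $K_{i,\pm}$ is the same. The gap on $K_0$ plus the average gap on the $K_{i,\pm}$ is then at least

$$h^2(u_1-a_1)^2+\tfrac12h^2(u_1-a_2)^2\ge h^2R^2/576.$$

This exceeds $2\varepsilon$ for small $c$. So $q\ge n/8$, which proves the theorem for $r<32$. It remains to show $q=\Omega(\min\{nr,\Gamma\})$ for $r\ge32$.

**Hidden labels.** As in [CMS15, FWY19], the feature vectors will be multiples of random basis vectors. The additional difficulty is that an algorithm may put weight on a row without identifying it. We use two types of labels so that no weight is correct for both.

Let $k=8\lfloor r/32\rfloor\in[r/8,r/4]$. There are $k$ *signal* labels and $k$ *decoy* labels. Each signal label $j$ has a type $s_j\in\{\pm1\}$, with half of each type. Given $2k\le N\le n-2k$ and $k/N\le\rho\le1/2$, put $\pi_j=\rho/k$ for signal labels and $\pi_j=(1-\rho)/k$ for decoys.

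There are $N$ *free* rows. Their labels $j_i$ are drawn independently from $\pi$, conditioned on each label $j$ being used at most $\lceil64N\pi_j\rceil\le65N\pi_j$ times. Each free row also has an independent uniform sign $\sigma_i$. There are $2k$ deterministic *anchor* rows with fixed labels, and all remaining rows and responses are zero. In both constructions below:

- $y$ and the diagonal of $K$ are deterministic;
- the feature vector of a free row depends only on its label and sign;
- rows with different labels are orthogonal.

A free row is *hidden* if no evaluation pairs it with another row of the same label. Changing the signs of hidden rows does not change the run. Let $\mathcal F$ record all labels, the set of hidden rows, and the signs of the other free rows. Given $\mathcal F$, the output $u$ is fixed and the hidden signs are independent and uniform.

**Lemma 5.1.** *Fix $\vartheta\in\mathbb R$. Let $W$ be the set of hidden rows $i$ that have a signal label and satisfy $s_{j_i}(u_i-\vartheta)\ge0$. If $q\le Nk/100$, then $\mathbb E|W|\ge\rho N/8$.*

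In each of the next two cases we suppose $q\le Nk/100$ and derive a contradiction.

**The case $M\ge1$.** Take $4k\le r$ orthonormal vectors $e_{j,\pm}$. For each signal label $j$ and each sign, there is an anchor with feature vector $e_{j,\pm}/\sqrt2$ and response $s_jR/\sqrt{8k}$. Free rows have

$$\varphi_i=\sqrt\nu\,e_{j_i,\sigma_i},\qquad y_i=0,\qquad \nu=\frac{k}{130\rho N}.$$

Then $H$ is diagonal, with signal entries in $[1/2,1]$ and decoy entries at most $1/(2\rho)$. The signal coordinates of $\Phi^{\mathsf T}y$ are $s_j\beta$, where $\beta=R/(4\sqrt k)$, and the others vanish. Thus $\|y\|=R/2$ and $\|u^*\|^2=\langle w^*,H^+w^*\rangle\le16k\beta^2=R^2$. The instance is admissible whenever $\rho\ge1/(2M)$.

Take $\vartheta=0$, and let $X_j=s_j(w-w^*)_{j,+}$ for signal labels $j$. Consider $i\in W$ with label $j$. Whatever the other hidden signs are, switching $\sigma_i$ from $-1$ to $+1$ raises the entry of $H+\lambda I$ at $(j,+)$ from some $D$ to $D+\nu\le2$. So $X_j$ increases by

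$$\sqrt\nu\,s_ju_i+\beta\Big(\frac1D-\frac1{D+\nu}\Big)\ge\frac{\beta\nu}4.$$

Hence $\mathbb E\{\sigma_iX_j\mid\mathcal F\}\ge\beta\nu/8$. By (3), Bessel's inequality for the hidden signs, and Lemma 5.1,

$$\mathbb E\{f(u)-\mathrm{Opt}\}\ge\frac12\sum_j\mathbb EX_j^2\ge\frac12\Big(\frac{\beta\nu}8\Big)^2\frac{\rho N}8=\frac{c_1kR^2}{\rho N}$$

for a universal $c_1>0$. Put $N_0=c_1kR^2/\varepsilon$, which is at least $2k$ for small $c$, and choose

$$N=\min\{n-2k,\lfloor MN_0\rfloor\},\qquad \rho=\max\{1/(2M),\,k/N\}.$$

Then $\rho N\le N_0/2$, so the expected gap is at least $2\varepsilon$. This contradiction gives $q>Nk/100=\Omega(\min\{nr,\Gamma\})$.

**The case $M<1$.** Take $\rho=1/2$ and $2k$ orthonormal vectors $e_j$. Label $j$ has one anchor, with feature vector $\sqrt{h_j}\,e_j$ and response $0$. Here $h_j=3M/4$ for signal labels of type $+1$, and $h_j=M/4$ otherwise. For a constant $C_1$ chosen below, free rows have

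$$\varphi_i=\sigma_i\sqrt\nu\,e_{j_i},\qquad y_i=a,\qquad \nu=\frac{Mk}{130N},\qquad a=\sqrt{C_1\varepsilon/k}.$$

Choose $N=\min\{n-2k,\lfloor R^2/a^2\rfloor\}$, which is at least $2k$ for small $c$. Then $\|y\|\le R$, and $H$ is diagonal with $h_j\le H_{jj}\le h_j+M/4\le M$. Also,

$$\mathbb E\|u^*\|^2\le\frac{64}{M^3}\,\mathbb E\|\Phi^{\mathsf T}y\|^2=\frac{64\nu Na^2}{M^3}\le\frac{C_1\varepsilon}{M^2}.$$

By Markov's inequality, the instance is inadmissible with probability at most $C_1c$.

Write $D_j=H_{jj}+\lambda$, which does not depend on the signs. We have

$$(w-w^*)_j=\sqrt{h_j}\,u_{\mathrm{anchor}(j)}+\sqrt\nu\sum_{i:\,j_i=j}\sigma_i\,(u_i-a/D_j).$$

Let $\vartheta$ be the midpoint of $a/(3M/4+\lambda)$ and $a/(M/2+\lambda)$. Since $\lambda\le M$, every $i\in W$ satisfies $|u_i-a/D_{j_i}|\ge a/(21M)$. Therefore $X=\|w-w^*\|^2$ obeys

$$\mathbb E\{X\mid\mathcal F\}\ge\nu a^2|W|/(21M)^2.$$

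An affine function $Z$ of independent uniform signs satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By Cauchy–Schwarz, $\mathbb E\{X^2\mid\mathcal F\}\le3\,\mathbb E\{X\mid\mathcal F\}^2$. The Paley–Zygmund inequality then shows that $X$ is at least half its conditional mean with conditional probability at least $1/12$. Lemma 5.1 and $|W|\le N$ give $\mathbb P\{|W|\ge N/32\}\ge1/32$. So, with probability at least $c_2=1/384$,

$$f(u)-\mathrm{Opt}\ge MX/4\ge c_3ka^2=c_3C_1\varepsilon,$$

where $c_3>0$ is universal. Choose $C_1=4/(c_2c_3)$ and then $c\le c_2/(2C_1)$. The admissible instances alone contribute at least $2\varepsilon$ to the expected gap. This contradiction again gives $q>Nk/100=\Omega(\min\{nr,\Gamma\})$. ∎

## 6 Future work

Three questions remain.

**Logarithmic factors.** The power of the logarithm in Theorem 1 is large, mostly because of Lemma 4.4. We do not know whether any logarithm is necessary.

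**Very high accuracy.** When $\Gamma\gg nr$, the optimal number of evaluations is $\Theta(nr)$, but our results do not determine the optimal number of operations.

**Heavy regularization.** Theorem 1 holds for $\lambda>M$, but we do not claim that it is tight there.

## A Proof of Lemma 4.3

**The vector $\hat y$.** If $y=0$, return $0$. Otherwise draw $N=\lceil25r/\mu\rceil=O(r\kappa)$ indices independently with probabilities $y_i^2/\|y\|^2$. For each draw $i$, add $\|y\|^2e_i/(Ny_i)$ to $\hat y$. This estimate is unbiased, and by (5),

$$\mathbb E\|\hat y-y\|_*^2\le\frac{\|y\|^2}N\sum_i\tau_i\le\frac{\mu R^2}{25}.$$

**Setup for $\hat z$.** Let $z=Ku$ and $w=\Phi^{\mathsf T}u$. Compute $\|w\|^2=\langle u,Ku\rangle$ at cost $O(m^2)$. If it vanishes, return $0$. Otherwise we may assume by scaling that $\|w\|=1$.

Indices with $K_{ii}=0$ have $z_i=0$ and are ignored. For the others, put $\chi_i=\varphi_i/\|\varphi_i\|$ and $a_i=\langle\chi_i,w\rangle$. Then $|a_i|\le1$ and $z_i^2=\Lambda p_ia_i^2$. Computing one $a_i$ costs $O(m)$.

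Let $L$ be the least positive integer with $4^L\ge r$, so that $4^L\le4r$. Set $T=\lceil400L\Lambda/\mu\rceil=O(Lr\kappa)$. Partition the indices into

$$I_\ell=\{i:2^{1-\ell}<|a_i|\le2^{2-\ell}\}\quad(2\le\ell\le L),\qquad I_\infty=\{i:|a_i|\le2^{1-L}\}.$$

**Filters.** For each $2\le\ell\le L$, start from $g=0$ and take a number of steps chosen uniformly from $\{0,\dots,T-1\}$. A step draws $i\sim p$ and updates

$$g\leftarrow g+\langle\chi_i,w-g\rangle\chi_i\qquad\text{if }|\langle\chi_i,w-g\rangle|>2^{-\ell}.$$

Call the result $g_\ell$. Each update decreases $\|w-g\|^2$ by more than $4^{-\ell}$, so there are at most $4^\ell$ updates. Thus $g_\ell$ is stored as a combination of at most $4^\ell$ rows, and $\|g_\ell\|\le2$.

Let $B_\ell=\{i:|\langle\chi_i,w-g_\ell\rangle|>2^{-\ell}\}$. Its mass $p(B_\ell)$ is the probability that one more step would make an update. Because the number of steps is uniform, $T\,\mathbb E\,p(B_\ell)$ equals the expected number of updates in $T$ steps. Hence

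$$\mathbb E\,p(B_\ell)\le4^\ell/T. \tag{8}$$

**The estimate.** Start from $\hat z=0$. For each $2\le\ell\le L$, draw $N_\ell=\lceil rT/4^\ell\rceil$ fresh indices from $p$. A draw $i$ *passes* if $|\langle\chi_i,g_\ell\rangle|\ge2^{-\ell}$. For each passing draw, compute $a_i$ exactly, and add $z_ie_i/(N_\ell p_i)$ to $\hat z$ if $i\in I_\ell$.

Finally, draw $T$ more indices from $p$. For each, compute $a_i$, and add $z_ie_i/(Tp_i)$ if $i\in I_\infty$.

**Error.** Condition on the filters. The mean of $\hat z$ agrees with $z$, except that it vanishes on indices of $I_\ell$ that do not pass at level $\ell$. Such indices lie in $B_\ell$. Using $\|\cdot\|_*\le\|\cdot\|$ and (8), the expected squared bias is at most

$$\sum_{\ell=2}^L16\cdot4^{-\ell}\Lambda\,\mathbb E\,p(B_\ell)\le\frac{16(L-1)\Lambda}T.$$

The draws are independent, so by (5) the conditional variance in $\|\cdot\|_*$ is at most

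$$\sum_{\ell=2}^L\sum_{i\in I_\ell}\frac{\tau_i\Lambda a_i^2}{N_\ell}+\sum_{i\in I_\infty}\frac{\tau_i\Lambda a_i^2}T\le\frac{16\Lambda}{rT}\sum_i\tau_i\le\frac{16\Lambda}T.$$

The total is at most $16L\Lambda/T\le\mu/25$.

**Cost.** Building the filters and treating $I_\infty$ cost $O(LTm)$. Screening at level $\ell$ costs $\tilde O(N_\ell4^\ell)$, and $N_\ell4^\ell\le5rT$. Given the filter, Markov's inequality bounds the probability of passing by

$$4^\ell\sum_ip_i\langle\chi_i,g_\ell\rangle^2=\frac{4^\ell\langle g_\ell,Hg_\ell\rangle}\Lambda\le\frac{4^{\ell+1}M}\Lambda.$$

So the number of passing draws at each level is conditionally binomial, with mean at most $Z=20rTM/\Lambda$. Since $\Lambda\ge\mu$, we have $8000Lr\kappa\le Z\le8020Lr\kappa$. By the Chernoff bound, every level has at most $6Z$ passing draws, except with probability $L2^{-6Z}\le\kappa^{-2}$. In that case $\hat z$ has at most $6LZ+T=\tilde O(r\kappa)$ nonzero entries, and the total cost is $\tilde O(mr\kappa)=\tilde O(r^2\kappa)$. ∎

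## B Proof of Lemma 4.4

For a large universal constant $C$, set

$$d=\lceil\log_2\kappa\rceil,\qquad \delta=\frac1{10(d+1)},\qquad \theta=\frac{\delta^2}{C\log(n\kappa)},$$

and let $b$ be the least even integer with $b\ge4r/\theta$.

**Construction.** Draw $s=2^db$ indices independently from $p$, and associate with each draw $i$ the vector $\psi=\varphi_i/\sqrt{sp_i}$. These vectors satisfy $\|\psi\|^2=\Lambda/s\le\theta\mu$. Place consecutive groups of $b$ at the leaves of a binary tree of depth $d$.

In round $\ell=1,\dots,d$, each node at height $\ell$ does the following.

1. It collects the vectors of its two children and forms their Gram matrix $F$.
2. It estimates the *local scores* $\omega_j=[F(F+\mu I)^{-1}]_{jj}$, as described below.
3. It keeps unchanged the $b$ vectors with the largest estimates.
4. It pairs up the others, keeps one of each pair by an independent fair coin, and multiplies that vector by $\sqrt2$.

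By induction, the node receives $(\ell+1)b$ vectors and keeps $(\ell+2)b/2$. The $m=(d+2)b/2$ vectors kept at the root are the rows of $\Psi$.

**Estimating the scores.** At a leaf, $\sum\psi\psi^{\mathsf T}$ has mean $2^{-d}H\preceq\mu I$. Apply Proposition 4.1 to the centered terms divided by $\mu$, with $a=\sigma^2=\theta$ and deviation $1$. It shows that every leaf sum has norm at most $2\mu$, except with a probability accounted for at the end.

A node at height $\ell$ lies above $2^\ell$ leaves. The squared lengths of its incoming vectors have grown by a factor of at most $2^{\ell-1}$. Hence $\|F\|\le4^\ell\mu$.

Proposition 4.2 gives $A=Fg(F)$ with $\|A-F(F+\mu I)^{-1}\|\le\theta/8$, which can be applied using $\tilde O(2^\ell)$ multiplications by $F$. Estimate $\omega_j$ by averaging $\zeta_j(A\zeta)_j$ over $\lceil\theta^{-3}\rceil$ independent uniform sign vectors $\zeta$. Since $\|A\|\le2$, Hoeffding's inequality shows that the estimate is within $\theta/4$ of $\omega_j$, except with probability $2e^{-1/(512\theta)}$.

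Each of the $2^{d-\ell}$ nodes at height $\ell$ costs $\tilde O(2^\ell b^2)$. The total cost is therefore $\tilde O(r^2\kappa)$.

**Accuracy.** For a vector $\psi$, put $\bar\psi=(H+\mu I)^{-1/2}\psi$, and define the $(n+1)\times(n+1)$ block-diagonal matrix

$$X(\psi)=\operatorname{diag}\big(\bar\psi\bar\psi^{\mathsf T},\ \|\bar\psi\|^2/r\big).$$

Its norm is $\|\bar\psi\|^2$. By (5), $\bar X=\sum_iX(\varphi_i)\preceq I$. Let $Y_\ell$ be the sum of $X(\psi)$ over all vectors surviving round $\ell$. We claim that

$$\|Y_\ell-\bar X\|\le(\ell+1)\delta\le1/10,\qquad 0\le\ell\le d. \tag{9}$$

For $\ell=d$, the first block of (9) is (6). For $\ell=0$, the claim follows from Proposition 4.1 with $a=\sigma^2=\theta$.

Assume (9) for $\ell-1$, and that the estimates in round $\ell$ are accurate. Let $V$ be the sum of $\psi\psi^{\mathsf T}$ over all vectors entering that round. Let $V'\preceq V$ be the corresponding sum at one node. Then

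$$0.9(H+\mu I)\preceq V+\mu I\preceq1.1(H+\mu I),\qquad \omega_j=\langle\psi_j,(V'+\mu I)^{-1}\psi_j\rangle.$$

Consequently $\|\bar\psi_j\|^2\le1.1\,\omega_j$. By monotonicity of eigenvalues and the last block of (9), the scores at the node satisfy

$$\sum_j\omega_j\le\operatorname{tr}\big(V(V+\mu I)^{-1}\big)\le\tfrac{10}9\operatorname{tr}\big(V(H+\mu I)^{-1}\big)<2r.$$

If a paired vector had $\omega_j>\theta$, each of the $b$ vectors kept unchanged would have score above $\theta/2$. Their scores would sum to more than $2r$, which is impossible. Every paired vector therefore has $\|X(\psi)\|\le1.1\,\theta$.

Given the pairs, $Y_\ell-Y_{\ell-1}$ is a sum of independent terms $\pm(X(\psi)-X(\psi'))$ with uniform signs. Each term has norm at most $1.1\,\theta$, and their squares sum to at most $2.2\,\theta\,Y_{\ell-1}\preceq3\theta I$. Proposition 4.1 gives $\|Y_\ell-Y_{\ell-1}\|\le\delta$, which completes the induction.

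We used Proposition 4.1 $O(\kappa)$ times, each with failure probability at most $2(n+1)(n\kappa)^{-C/8}$. We also made $O(\kappa r/\theta)$ score estimates, each with failure probability at most $2e^{-1/(512\theta)}$. For large $C$, the total is at most $\kappa^{-2}$. ∎

## C Proof of Lemma 4.5

Let $B=\hat H+\mu I$, $a=B^{-1}w^*$ and $v=\Psi a$. The corresponding predictor is $w=\Psi^{\mathsf T}v=\hat HB^{-1}w^*=w^*-\mu a$, so $\|w\|\le\|w^*\|$.

By (6), $H+\mu I\preceq\frac{10}9B$. Hence

$$\langle a,Ba\rangle\le\tfrac{10}9\langle u^*,\Phi(H+\mu I)^{-1}\Phi^{\mathsf T}u^*\rangle\le\tfrac{10}9\|u^*\|^2.$$

Using (3) and $\|v\|^2=\langle a,\hat Ha\rangle$, we obtain

$$\begin{aligned}J(v)-\mathrm{Opt}&=\mu^2\langle a,(H+\hat H)a\rangle+\lambda\mu\langle a,Ba\rangle+2\mu\|w\|^2\\&\le3\mu^2\|u^*\|^2+2\mu\big(\lambda\|u^*\|^2+\|w^*\|^2\big).\end{aligned}$$

By (4) and $\mu\le1$, this is at most $5\mu R^2$. ∎

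## D Proof of Lemma 5.1

Fix a free row $i$, and condition on the labels and signs of all other free rows. Call a label $j$ *full* if those rows use it $\lceil64N\pi_j\rceil$ times. The full labels have total $\pi$-mass at most $1/64$. The conditional law of $j_i$ is $\pi$ restricted to the other labels, so each of them has probability between $\pi_j$ and $2\pi_j\le2/k$.

In particular, any free row has label $j$ with unconditional probability at most $2\pi_j$. By Markov's inequality, a given label is full with probability at most $1/32$. A second application shows that at least $k/8$ signal labels are full with probability at most $1/4$.

Define the *null run* for $i$ by answering $0$ to every off-diagonal evaluation involving $i$, and answering all other evaluations truthfully. This run depends only on the other rows. Let $d_i$ be its number of off-diagonal evaluations involving $i$, and let $u_i^0$ be the $i$th coordinate of its output. The true run agrees with it until $i$ is paired with another row of label $j_i$.

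If $d_i\ge k/8$, then with conditional probability at least $3/4$ none of the first $k/8$ partners of $i$ has label $j_i$. The true run then also makes at least $k/8$ evaluations involving $i$. Each evaluation involves at most two rows, so

$$\frac34\cdot\frac k8\sum_i\mathbb P\{d_i\ge k/8\}\le2q.$$

Since $q\le Nk/100$, this gives $\sum_i\mathbb P\{d_i\ge k/8\}\le N/4$.

Let $E_i$ be the event that $d_i<k/8$ and fewer than $k/8$ signal labels are full. It depends only on the other rows, and $\sum_i\mathbb P(E_i)\ge N/2$.

At least $k/2$ signal labels satisfy $s_j(u_i^0-\vartheta)\ge0$. On $E_i$, at least $k/4$ of them are neither full nor the label of a partner of $i$ in the null run. With conditional probability at least $\rho/4$, the label $j_i$ is one of these. The true run then equals the null run, and $i\in W$. Summing over $i$ gives $\mathbb E|W|\ge\rho N/8$. ∎
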